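# Standard Shipment Consolidation Policies versus the Optimum under Squared Delay: A Lower Bound and Exact Worst-Case Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse facing unit Poisson demand replenishes instantaneously and consolidates its outbound shipments. It pays fixed charges on both sides, a linear holding cost, and a penalty for the delay of each order. Wei, Çetinkaya and Cline compared quantity-based, time-based and hybrid policies for this system with one another, and left open how they relate to an optimal policy. We determine the exact worst-case cost ratio. Under their squared delay penalty, the best quantity-based policy costs at most $\rho=1.36436\ldots$ times the optimum over all nonanticipating policies, for all parameter values. No smaller constant holds, even for the best policy in all three classes. The corresponding constant for linear delay is $\sqrt2$. Over all convex delay penalties, the constant for the three classes together is $2$, while quantity-based policies alone have no finite guarantee.

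## 1. Introduction and Motivations

A warehouse that pays a fixed charge for every inbound and outbound shipment has reason to batch on both sides. Inbound batching creates inventory, and outbound batching makes customers wait. The literature on coordinating the two concentrates on three dispatch rules:

- A quantity-based policy (QP) ships when $q$ orders have accumulated.
- A time-based policy (TP) ships every $T$ time units.
- A hybrid policy (HP) ships when $q$ orders have accumulated or $T$ time units have passed since the last dispatch, whichever happens first.

Wei, Çetinkaya and Cline [13] gave an exact cost model for HPs under Poisson demand. They also proposed a squared delay penalty to represent impatient customers. This penalty changes the comparison, because at a given dispatch frequency an HP can have smaller squared delay than a QP. Their paper closes by asking how exact optimal policies relate to the three classes.

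An unrestricted policy has two advantages over these classes. It can react to the ages of the waiting orders, which matter once the penalty is nonlinear. It can also vary its dispatch rule with the stock on hand. We determine the largest possible combined value of these advantages. Under squared delay it is a fraction $1-1/\rho\approx26.7\%$ of the cost of the best standard policy.

Section 2 reviews earlier work and summarizes the results. Section 3 describes the model and gives a lower bound for all policies. Section 4 contains the comparisons, and Section 5 concludes. All proofs are in the Appendix.

## 2. Earlier Literature and New Contributions

### 2.1 Work on Pure Consolidation

Without inventory, consolidation is a stochastic clearing problem. Ross [11] treated the dispatching of Poisson arrivals by optimal stopping. The average delay of QPs, TPs and HPs is compared in [5, 12]. He, Bookbinder and Cai [7] study optimal clearing in discrete time when penalties depend on the ages of the inputs. The threshold rule in Section 3.3 belongs to this tradition, and we do not claim it as new. Lu, Ren and Liu [10] find an exact worst-case ratio for Poisson clearing with linear delay, but they compare online with clairvoyant policies.

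### 2.2 Work on Integrated Consolidation

The integrated model is due to Çetinkaya and Lee [2], and Axsäter [1] solved its time-based version exactly. The three classes were compared numerically in [4]. The analytical comparison in [13] is exact for delay and approximate for total cost. We use none of its approximations.

For deterministic demand, Çetinkaya and Lee [3] showed that optimal dispatch intervals are unequal. This is the mechanism behind our examples for linear and squared delay. In the linear case the example is a stochastic version of the familiar gap between the economic order quantity models with and without backorders.

The closest performance guarantees that we know concern two-stage serial systems with linear costs. They are Chen's 94%-effective policies [6] and Hu's tight $\sqrt2$ guarantee for echelon $(R,nQ)$ policies [8]. These results treat different policy classes and do not cover age-dependent penalties. Like Hu, we average over randomly rounded lot sizes. Describing a cost rate by equating an area to a fixed charge is an idea from $(r,Q)$ theory [14]. We know of no published guarantee relative to the unrestricted optimum for the squared delay model of [13].

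### 2.3 Overview of the Results and Their Practical Meaning

Table 1 gives the supremum, over all parameter values, of the best cost within a class divided by the optimal cost. Demand is unit Poisson and replenishment is instantaneous throughout.

| Delay penalty | Best QP | Best of QP, TP and HP |
|---|---|---|
| Squared (Theorem 6) | $\rho=1.36436\ldots$ | $\rho$ |
| Linear (Theorem 8) | $\sqrt2$ | $\sqrt2$ |
| All convex penalties (Theorem 8) | $\infty$ | $2$ |

*Table 1: Exact worst-case ratios.*

The first row is the main result. It rests on a lower bound for every policy (Theorem 1) and on moment identities for a pure birth process (Lemma 2). For design purposes, the table shows that adding a time limit to a QP does not improve its worst-case guarantee under either penalty in [13]. Over all convex penalties, the time limit is what makes a guarantee possible.

## 3. Integrated Model under Arbitrary Policies

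### 3.1 Setting and Stochastic Processes

Unit orders arrive according to a Poisson process $N(t)$ of rate $\lambda$, at times $\tau_1<\tau_2<\cdots$. A replenishment is instantaneous and costs $A_R>0$. A dispatch costs $A_D\ge0$, and as in [13] this charge applies even if the load is empty. Stock costs $h>0$ per unit per time unit.

An order delayed by $d$ costs $f(d)$. The function $f:[0,\infty)\to[0,\infty)$ is convex and not identically zero, with $f(0)=0$. We write $f'$ for its right derivative.

We omit per-unit transportation charges. They add the same constant to every policy that orders and ships at the demand rate, and so can only move a cost ratio toward one. Changing the time unit, we take $\lambda=1$. Changing the cost unit, we write the linear and squared penalties as $f(d)=d$ and $f(d)=d^2$. Neither change affects a ratio.

An *admissible policy* acts at stopping times, finitely often in each bounded interval, and may use independent randomization. It may replenish any integer quantity and dispatch any subset of the waiting orders that its stock covers. Let $I(t)$ be the stock and $L(t)$ the number of waiting orders. Let $R(t)$ be the sum of $f'(\text{age})$ over these orders, which is the rate at which waiting cost accrues. If $n_R(t)$ and $n_D(t)$ count replenishments and dispatches, the cost up to time $t$ is
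$$
C(t)=A_Rn_R(t)+A_Dn_D(t)+\int_0^t\big(hI(v)+R(v)\big)\,dv .
$$
Put $AC=\limsup_{t\to\infty}\mathbb E[C(t)]/t$, and let $AC^*$ be its infimum over admissible policies.

### 3.2 Cost Expressions for Stationary Policies

A *stationary policy* repeats one stopping rule $\tau$, with $0<\mathbb E\tau<\infty$, and clears all waiting orders at each dispatch. If the stock does not cover the load, it first replenishes so that $Q\ge0$ units remain afterward. The rules $\tau_q$, $T$ and $\tau_q\wedge T$ give QPs, TPs and HPs. We call $\tau=\tau_1$ *immediate dispatch*. Let $AC_{QP}^*$ be the infimum of $AC$ over QPs, and let $AC_{\rm std}^*$ be the infimum over all three classes.

Let $Y=N(\tau)$ be the load, let $\mu=\mathbb EY=\mathbb E\tau$, and let $w$ be the expected waiting cost per dispatch. Let $D_k$ be the sum of the first $k$ loads, with $D_0=0$. For a trial cost rate $z$, define
$$
u=z-\frac{w+A_D}{\mu},\qquad
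V(z)=\mu\sum_{k\ge0}\mathbb E\Big[\big(u-h(Q-D_k)\big)\mathbf 1_{\{D_k\le Q\}}\Big]. \tag{1}
$$
Consolidation cycle $k+1$ is independent of $D_k$. It belongs to the first replenishment cycle exactly when $D_k\le Q$. Thus $V(z)$ is $z$ times the expected length of a replenishment cycle, less its expected cost other than $A_R$. By the renewal reward theorem,
$$
AC\le z\quad\Longleftrightarrow\quad V(z)\ge A_R. \tag{2}
$$

For a QP, $w$ equals $w_q=q(q-1)/2$ under linear delay. It equals $w_q=\sum_{k<q}\mathbb E\tau_k^2=(q^3-q)/3$ under squared delay, as in [13]. With $n$ dispatches per replenishment and $Q=(n-1)q$, Eq. (1) becomes
$$
V_{n,q}(z)=n(b_q-A_D)-\frac h2q^2n(n-1),\qquad b_q=zq-w_q. \tag{3}
$$

### 3.3 A Lower Bound for Every Policy

Let $R^0(t)=\sum_{\tau_i\le t}f'(t-\tau_i)$ be the waiting cost rate when nothing is shipped. Define
$$
G(y)=\mathbb E\int_0^\infty\big(y-R^0(t)\big)^+dt,\qquad y\ge0 .
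$$
This is finite, because for $y>0$ the expected integrand is at most $y\,\mathbb Ee^{-R^0(t)/y}$, which decays exponentially in $t$. The function $G$ is convex, with $G(0)=0$ and $G(y)\ge y$. Every dispatch rule satisfies
$$
y\mu-w=\mathbb E\int_0^\tau\big(y-R^0(t)\big)dt\le G(y). \tag{4}
$$
Since $R^0$ is nondecreasing, equality holds for the *threshold rule*, which ships as soon as $R^0\ge y$.

Put $g=G^{-1}(A_D)$ and
$$
S_h(v)=\sum_{k\ge1}(v-hk)^+=\max_{Q\in\{0,1,\ldots\}}\Big\{vQ-\frac h2Q(Q+1)\Big\}. \tag{5}
$$
Let $\gamma>g$ be the unique solution of
$$
G(\gamma)-A_D+S_h(\gamma-g)=A_R. \tag{6}
$$

**Theorem 1.** *Every admissible policy satisfies $\mathbb E[C(t)]\ge\gamma t-A_R-A_D$ for all $t$. Hence $AC^*\ge\gamma$. If $A_D=0$ or $\gamma-g\le h$, then $AC^*=\gamma$.*

## 4. Comparative Analysis

### 4.1 Constants Used in the Comparisons

Let $x$ be the real root of $x^3+3x=2$. Put $\beta=x-x^3/3$ and $\eta=(1-x^2)/x$, so that
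$$
2\beta-\eta x^2=\tfrac23. \tag{7}
$$
Define $c>0$ and $\rho$ by
$$
\frac23c^{3/2}+\frac{c^2}{2\eta}=\frac23,\qquad \rho=\frac1c. \tag{8}
$$
To six decimals, $x=0.596072$, $\beta=0.525477$, $\eta=1.081579$ and $c=0.732942$.

### 4.2 Properties of Threshold Rules and Stationary Policies

Under squared delay, $R^0(t)=2\int_0^tN(v)\,dv$. Let $\nu=\nu(y)$ be the load when $R^0$ reaches $y>0$, and put $Z=\nu(\nu-1)$. The identity $\mathbb EZ=y$ below is an instance of the martingale identity in [12, 13]. The last two identities lead to a differential inequality for $G$.

**Lemma 2.** *Let $f(d)=d^2$. Then*
$$
\mathbb E\nu=G'(y),\qquad \mathbb EZ=y,\qquad \mathbb E[(2\nu-1)Z]=3G(y),\qquad \operatorname{Var}Z=2G(y).
$$
*With $m=G'(y)-\frac12$, it follows that $\operatorname{Var}\nu=y+\frac14-m^2$ and*
$$
\Big(\tfrac32G(y)-my\Big)^2\le2G(y)\Big(y+\tfrac14-m^2\Big). \tag{9}
$$

**Lemma 3.** *Let $f(d)=d^2$. Then*
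$$
G(y)\le\frac{y^2}{16}+\frac{5y}2-\frac{15}2+\frac34e^{-y/2}+\frac{27}4e^{-y/6}\qquad(y\ge0), \tag{10}
$$
$$
G(t^2)\le\tfrac23t^3+\tfrac12t^2-0.28\,t\qquad(t\ge2.9). \tag{11}
$$

The next lemma supplies the worst-case instances. It covers QPs and TPs, and it covers HPs because a truncated Poisson variable has variance at most its mean [12, Lemma 4.2]. Write $(\eta_1,c_1)=(1,1/\sqrt2)$ and $(\eta_2,c_2)=(\eta,c)$.

**Lemma 4.** *Fix $p\in\{1,2\}$, $A_D\ge0$ and $\varepsilon>0$. Let*
$$
f(d)=d^p,\qquad h=\eta_ps^{p-1},\qquad A_R=\Big(\frac p{p+1}+\varepsilon\Big)s^{p+1}.
$$
*For all large $s$, every stationary policy with $\operatorname{Var}Y\le\mathbb EY$ has $AC>s^p$, whereas $AC^*\le(c_p+\varepsilon)s^p$.*

The last lemma turns an estimate for pure consolidation into a guarantee for the integrated model.

**Lemma 5.** *Let $r>1$ and $\alpha=r^{-2}$. Consider a family of dispatch rules that includes immediate dispatch. Suppose that for every $y>0$ it contains a rule with*
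$$
G(y)\le\alpha ry+(1-\alpha)\max\{ry,\ ry\mu-w\}. \tag{12}
$$
*Then some stationary policy using a rule from the family has $AC\le r\gamma$.*

### 4.3 Comparative Results

#### 4.3.1 Squared Delay

**Theorem 6.** *Suppose the penalty is proportional to the squared delay. For all $\lambda,A_R,h>0$ and $A_D\ge0$,*
$$
AC_{\rm std}^*\le AC_{QP}^*\le\rho\,AC^*.
$$
*The suprema of $AC_{\rm std}^*/AC^*$ and $AC_{QP}^*/AC^*$ both equal $\rho$. They are unchanged if $A_D$ is required to be positive.*

**Remark 7.** In the instances of Lemma 4 with $p=2$, the best standard policy is asymptotically indifferent between one and two dispatches per replenishment. This tie produces the cubic equation for $x$. A better policy ships at once while it has stock and consolidates only after the stock runs out.

These instances have large loads, but small loads come close for QPs. Take $f(d)=d^2$, $A_R=h=2$ and $A_D=0$. Then $AC_{QP}^*=2$ by (2) and (3). Integrating $G'\ge1+P_1+P_2+P_3$, with $P_k$ as in Appendix A.3, gives $G(3/2)>2$. So $AC^*<3/2$, and the ratio exceeds $4/3$ solely because a QP ignores the ages of the orders. This is why the proof needs accurate bounds on $G$ at every scale.

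#### 4.3.2 Other Delay Penalties

**Theorem 8.** *(a) Under linear delay, the suprema of $AC_{QP}^*/AC^*$ and $AC_{\rm std}^*/AC^*$ both equal $\sqrt2$.*

*(b) Over all penalties and parameters allowed in Section 3.1, the supremum of $AC_{\rm std}^*/AC^*$ is $2$, and that of $AC_{QP}^*/AC^*$ is infinite.*

**Remark 9.** The upper bound in (b) uses only TPs and immediate dispatch. The matching example relies on the conventions of [13], under which the clock starts at the previous dispatch and empty dispatches are charged. We do not claim that $2$ is sharp for the modified rules in [12].

## 5. Conclusion

For the Poisson model of [13], we have found the largest factor by which any policy can improve on the best quantity-based, time-based or hybrid policy. It is $1.36436\ldots$ under squared delay, $\sqrt2$ under linear delay, and $2$ over all convex penalties. Theorem 1 also gives a benchmark for an individual instance through a single equation. We have not determined the exact ratio for other powers of the delay, or the optimal policy outside the equality cases of Theorem 1.

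## Appendix: Proofs

### A.1 Proof of Theorem 1

At every instant,
$$
\gamma-R-hI=(g-R)^++\big(\gamma-\max\{g,R\}-hI\big). \tag{13}
$$
We charge the first term to dispatches and the second to replenishments. For a stopping time $\sigma$, put $R^\sigma(t)=\sum_{\sigma<\tau_i\le t}f'(t-\tau_i)$. Given the history at $\sigma$, the process $R^\sigma(\sigma+\cdot)$ has the law of $R^0$.

*Dispatches.* Let $\sigma$ be time zero or a dispatch epoch. Until the next dispatch, $R\ge R^\sigma$. The integral of the first term of (13) over that interval is therefore at most $\int_\sigma^\infty(g-R^\sigma)^+$. This bound has conditional expectation $G(g)=A_D$.

*Replenishments.* Let $\sigma$ be time zero or a replenishment epoch, and let $j$ be the value of $I-L$ just after it. Dispatches leave $I-L$ unchanged, so until the next replenishment
$$
I(t)-L(t)=j-\big(N(t)-N(\sigma)\big).
$$
Let $\sigma'$ be the time of the $j$th arrival after $\sigma$, with $\sigma'=\sigma$ if $j\le0$.

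Before $\sigma'$, the right side takes each value $k=j,\ldots,1$ for a time of mean one. While it equals $k$, we have $I\ge k$, and the second term of (13) is at most $(\gamma-g-hk)^+$.

From $\sigma'$ until the next replenishment, $L(t)\ge N(t)-N(\sigma')$. The orders that arrived after $\sigma'$ are the youngest, and $f'$ is nonnegative and nondecreasing. Hence $R\ge R^{\sigma'}$, whichever orders have been shipped. The second term of (13) is then at most
$$
\big(\gamma-\max\{g,R^{\sigma'}\}\big)^+=(\gamma-R^{\sigma'})^+-(g-R^{\sigma'})^+ .
$$
These bounds are nonnegative. Their integral over $[\sigma,\infty)$ has conditional expectation at most $S_h(\gamma-g)+G(\gamma)-G(g)=A_R$.

Summing over all epochs $\sigma\le t$ gives
$$
\mathbb E\int_0^t(\gamma-R-hI)\,dv\le A_D\big(1+\mathbb En_D(t)\big)+A_R\big(1+\mathbb En_R(t)\big),
$$
which is the claimed inequality.

For the equality cases, let $Q$ attain $S_h(\gamma-g)$ in (5), taking $Q=0$ if $\gamma-g\le h$. Start each cycle with $Q$ units and ship the first $Q$ orders on arrival. Then wait until $R\ge\gamma$, replenish and dispatch. The expected cycle length times $\gamma$, less the expected cost other than $A_R$, is
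$$
\sum_{k=1}^Q(\gamma-hk-A_D)+G(\gamma)-A_D .
$$
In either case this equals $A_R$ by (6), so the policy has $AC=\gamma$. ∎

### A.2 Proof of Lemma 2

Let $\theta(y)$ be the time at which $R^0$ reaches $y$. Then $G(y)=\int_0^y\mathbb E\theta(a)\,da$. Optional stopping and monotone convergence give $\mathbb E\theta(y)=\mathbb E\nu(y)$.

While $N=k$, the process $R^0$ increases by $2k(\tau_{k+1}-\tau_k)$. Hence $\nu(\cdot)$ is a pure birth process that starts at $1$ and has rate $1/(2k)$ in state $k$. The rates are bounded, so all moments are finite and continuous in $y$. In particular $G'=\mathbb E\nu$.

The generator is $\mathcal L\varphi(k)=(\varphi(k+1)-\varphi(k))/(2k)$, and
$$
\mathcal L[k(k-1)]=1,\qquad \mathcal L[(2k-1)k(k-1)]=3k,\qquad \mathcal L[k^2(k-1)^2]=2k(k-1)+2k .
$$
All three test functions vanish at $k=1$. Dynkin's formula gives, in turn, $\mathbb EZ=y$, $\mathbb E[(2\nu-1)Z]=3G(y)$ and $\mathbb EZ^2=y^2+2G(y)$.

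Since $(\nu-\frac12)^2=Z+\frac14$, we have $\operatorname{Var}\nu=y+\frac14-m^2$. Also $\operatorname{Cov}(\nu,Z)=\frac32G(y)-my$. Inequality (9) is the Cauchy–Schwarz inequality for this covariance. ∎

### A.3 Proof of Lemma 3

Let $P_k=\mathbb P(\nu>k)$. Since $\sum_{k\ge1}2kP_k=\mathbb EZ=y$,
$$
G'(y)=1+\sum_{k\ge1}P_k=1+\frac y8+\sum_{k\ge1}\Big(1-\frac k4\Big)P_k\le1+\frac y8+\frac{3P_1+2P_2+P_3}4 .
$$
Here $P_k$ is the distribution function of a sum of independent exponential variables with means $2,4,\ldots,2k$. Thus
$$
P_1=1-e^{-y/2},\qquad P_2=1+e^{-y/2}-2e^{-y/4},\qquad P_3=1-\tfrac12e^{-y/2}+4e^{-y/4}-\tfrac92e^{-y/6}.
$$
It follows that $G'(y)\le\frac y8+\frac52-\frac38e^{-y/2}-\frac98e^{-y/6}$. Integration gives (10).

At $t=2.9$, Eq. (10) gives $G(t^2)<19.62$, while the right side of (11) exceeds $19.65$. Suppose (11) fails somewhere, and let $t>2.9$ be the first point of equality. Comparing derivatives there gives $m\ge t-0.14/t$, so
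$$
t^2+\tfrac14-m^2\le0.53 .
$$
Also $\operatorname{Var}\nu\ge0$ gives $m\le t+1/(8t)$. With equality in (11), this yields
$$
\tfrac32G(t^2)-mt^2\ge0.75t^2-0.545t\ge0.56t^2 .
$$
The left side of (9) is therefore at least $0.56^2\cdot2.9\,t^3>0.9t^3$. The right side is at most $1.06\,(\frac23+\frac1{5.8})t^3<0.89t^3$, a contradiction. ∎

### A.4 Proof of Lemma 4

*Step 1: a nonstationary policy.* Start each cycle with $Q=\lfloor c_ps/\eta_p\rfloor$ units and ship the first $Q$ orders on arrival. Then collect $q=\lceil c_p^{1/p}s\rceil$ orders, replenish and dispatch. The cost rate is
$$
\frac{A_R+(Q+1)A_D+hQ(Q+1)/2+w_q}{Q+q}.
$$
For both values of $p$, we have $w_q\sim q^{p+1}/(p+1)$ and
$$
\frac p{p+1}c_p^{1+1/p}+\frac{c_p^2}{2\eta_p}=\frac p{p+1}.
$$
Hence the cost rate divided by $s^p$ tends to $c_p+\varepsilon/(c_p/\eta_p+c_p^{1/p})$, which is less than $c_p+\varepsilon$.

*Step 2: two bounds for stationary policies.* We have $G(y)\le y+\frac p{p+1}y^{1+1/p}$. For $p=1$ this follows from $G(y)=\sum_{k\ge0}(y-k)^+$. For $p=2$ it follows from $G'(y)\le\frac12+\sqrt{y+1/4}\le1+\sqrt y$. If $\mu\ge1$, taking $y=(\mu-1)^p$ in (4) gives
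$$
w\ge\frac{(\mu-1)^{p+1}}{p+1}. \tag{14}
$$

Let $M(a)=\sum_{k\ge0}\mathbb P(D_k\le a)$. By restarting the walk $D_k$ when it first enters an interval of length $a$, we see that it visits the interval at most $M(a)$ times on average. So for $u>0$, Eq. (1) gives
$$
V(z)\le\mu\int_0^u\mathbb E\,\#\{k:Q-y/h\le D_k\le Q\}\,dy\le\mu\int_0^uM(y/h)\,dy. \tag{15}
$$

*Step 3: the limit.* By (2), it suffices to show that $\limsup V(s^p)/s^{p+1}\le p/(p+1)$ along any sequence of the policies in question with $s\to\infty$. We may assume $u>0$, since otherwise $V\le0$. Then (14) shows that $\mu/s$ is bounded. Passing to a subsequence, let $\mu/s\to\xi$.

Suppose $\xi=0$. Lorden's inequality [9] states that a random walk with i.i.d. nonnegative steps $Y$ overshoots any level $a\ge0$ by at most $\mathbb EY^2/\mathbb EY$ on average. Here this is at most $\mu+1$, so Wald's equation gives $\mu M(a)\le a+\mu+1$. By (15), the upper limit is at most $1/(2\eta_p)\le p/(p+1)$.

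Suppose $\xi>0$. Since $\operatorname{Var}D_k\le k\mu$, we have $D_k/s\to k\xi$ in probability. Thus $M(sa)\to\#\{k\ge0:k\xi\le a\}$ whenever $a$ is not a multiple of $\xi$. The tail of the series is controlled uniformly by $\mathbb P(D_{jk}\le sa)\le\mathbb P(D_k\le sa)^j$, for a fixed $k>a/\xi$. By (14), (15) and bounded convergence, the upper limit is at most
$$
\xi\sum_{k\ge0}\Big(1-\frac{\xi^p}{p+1}-\eta_pk\xi\Big)^+=\max_{n\ge0}\Phi_n(\xi),
$$
where
$$
\Phi_n(\xi)=n\Big(\xi-\frac{\xi^{p+1}}{p+1}\Big)-\frac{\eta_p}2\xi^2n(n-1).
$$
For $p=1$, we have $\Phi_n=n\xi-(n\xi)^2/2\le\frac12$. For $p=2$, we use $\eta>1$ and consider four cases.

- $\Phi_1=\xi-\xi^3/3\le\frac23$.
- $\Phi_2$ is concave on $[0,\infty)$ and $\Phi_2'(x)=0$. Its maximum is $\frac23$ by (7).
- $\Phi_3\le3\xi-3\xi^2-\xi^3\le4\sqrt2-5<\frac23$.
- For $n\ge4$, $\Phi_n\le n\xi-\frac38(n\xi)^2\le\frac23$. ∎

### A.5 Proof of Lemma 5

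*Step 1: choosing $Q$.* Fix a rule and a value of $z$ with $u>0$. Taking $Q=0$ in (1) gives $V(z)\ge\mu u$. We show that some $Q$ gives
$$
V(z)\ge u+S_h(u). \tag{16}
$$
Let $J$ be independent of the loads and have the stationary delay distribution $\mathbb P(J=j)=\mathbb P(Y>j)/\mu$, $j\ge0$. If $\phi$ is the generating function of $Y$, that of $J$ is $(1-\phi(t))/(\mu(1-t))$. Hence $\sum_k\mathbb P(J+D_k=i)=1/\mu$ for every $i\ge0$.

Put $Q=\lfloor u/h\rfloor-J$, and note that the sum in (1) is zero when $Q<0$. The average of $V(z)$ over $J$ is $\sum_{k\ge0}(u-hk)^+=u+S_h(u)>0$. So (16) holds for some $Q\ge0$.

*Step 2: scaling.* For $kh<v<(k+1)h$, we have $vS_h'(v)-2S_h(v)=k((k+1)h-v)\ge0$. Thus $S_h(v)/v^2$ is nondecreasing, and $S_h(rv)\ge r^2S_h(v)$.

*Step 3: two policies.* Immediate dispatch has $ry\mu-w=ry$. We may therefore choose the rule in (12) so that $ry\mu-w\ge ry$. Then also $ry\mu-w\ge G(y)$.

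Let $z=r\gamma$. The first policy uses the rule for $y=\gamma$, with parameters $\mu_1,w_1$, and $Q=0$. Since $z\mu_1-w_1\ge G(\gamma)>A_D$, its value satisfies
$$
V_1\ge z\mu_1-w_1-A_D .
$$

If $A_D>0$, the rule for $y=g$ has $(w+A_D)/\mu\le rg$. Immediate dispatch has $(w+A_D)/\mu=A_D$. The second policy uses whichever gives the smaller value, and uses immediate dispatch if $A_D=0$. It has $u\ge r(\gamma-g)>0$ and $u\ge z-A_D$. By Steps 1 and 2, a suitable $Q$ gives
$$
V_2\ge z-A_D+r^2S_h(\gamma-g).
$$
By (12) and (6),
$$
(1-\alpha)V_1+\alpha V_2\ge G(\gamma)-A_D+S_h(\gamma-g)=A_R .
$$
By (2), one of the two policies has $AC\le z$. ∎

### A.6 Proof of Theorem 6

Lemma 4 with $p=2$ and $\varepsilon\to0$ shows that both suprema are at least $\rho$, also when $A_D>0$.

For the upper bound, put $z=\rho\gamma$, so that $\gamma=cz$, and write $A=A_D$. By Theorem 1, (2) and (6), it suffices to find a random pair $(n,q)$ of positive integers with
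$$
\mathbb EV_{n,q}(z)\ge G(\gamma)-A+S_h(\gamma-g). \tag{17}
$$
Some realization of the pair is then a QP with $AC\le z$. By *rounding* a real number $a$, we mean choosing $\lfloor a\rfloor$ or $\lceil a\rceil$ at random, with mean $a$.

**Case 1: $z\le12$.** Here $b_1=z$, $b_2=2z-2$ and $b_3=3z-8$. Since $c<0.733$, Eq. (10) gives
$$
G(2c)\le1.95,\qquad G(5c)\le6.29,\qquad G(6c)\le8.04,\qquad G(12c)\le20.9. \tag{18}
$$
By convexity, $G(cz)\le z$ on $[0,2]$ and $G(cz)\le2z-2$ on $[2,12]$.

Let $Q$ attain $S_h(\gamma-g)$ in (5). If $Q=0$, these two bounds give (17) with $n=1$ and $q\in\{1,2\}$.

Suppose $Q\ge1$. By (3), it is enough to arrange that $\mathbb E[q^2n(n-1)]=Q(Q+1)$ and
$$
\mathbb E[n(b_q-A)]\ge G(cz)-A+Q\big(cz-G^{-1}(A)\big). \tag{19}
$$
Since $A\le G(cz)$, the point $(z,A)$ lies in one of three polygons. We choose the pair as follows.

| Vertices $(z,A)$ | Choice of $(n,q)$ | Left side of (19) |
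|---|---|---|
| $(0,0),(2,2),(5,0)$ | $n=Q+1$, $q=1$ | $(Q+1)(z-A)$ |
| $(2,2),(5,0),(6,0),(6,10)$ | $n$ rounds $\frac Q2+\frac34$, $q=2$ | $(\frac Q2+\frac34)(2z-2-A)$ |
| $(6,0),(12,0),(12,22),(6,10)$ | as above, but $q=3$ when $n=1$ | $(\frac Q2+\frac34)(2z-2-A)+(z-6)\mathbb P(n=1)$ |

In the last two rows $\operatorname{Var}n=3/16$, so
$$
\mathbb E[q^2n(n-1)]=(Q+\tfrac32)(Q-\tfrac12)+\tfrac34=Q(Q+1).
$$
The same value is immediate in the first row.

With $Q$ and the law of $(n,q)$ held fixed, the left side of (19) is affine in $(z,A)$ and the right side is convex. It therefore suffices to check the vertices, using (18).

- At $(0,0)$, $(2,2)$, $(6,10)$ and $(12,22)$, the left side is nonnegative. The right side is nonpositive because $A\ge G(cz)$.
- At $(5,0)$, the left side is $5Q+5$ or $4Q+6$. The right side is at most $3.665Q+6.29$.
- At $(6,0)$, the left side is $5Q+7.5$. The right side is at most $4.398Q+8.04$.
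- At $(12,0)$, the left side is $32$ for $Q=1$, $40$ for $Q=2$, and $11Q+16.5$ for $Q\ge3$. The right side is at most $8.796Q+20.9$.

Each comparison holds for all $Q\ge1$, which proves (17).

**Case 2: $z>12$.** Put $s=\sqrt z$.

*Step 1: two dispatch sizes.* Let $q$ round a number $a\ge2$ with fractional part $(1-\delta)/2$. Then $\mathbb Eq^2\le a^2+\frac14$, and
$$
\mathbb Eq^3-a^3=\tfrac14(1-\delta^2)(3a+\delta)\le\tfrac14\big(3a+|\delta|-3a\delta^2\big)\le\frac{3a}4+\frac1{48a}.
$$
Hence
$$
\mathbb Eb_q\ge za-\frac{a^3}3+\frac a{12}-\frac1{144a}\ge za-\frac{a^3}3+0.08a .
$$
We take $a=s$ when $n=1$, and $a=xs>2$ when $n\ge2$. Put
$$
b=\beta s^3+0.04s,\qquad K=x^2s^2+\tfrac14 .
$$
For every $h'>0$, the quantity $n\mathbb Eb_q-\frac{h'}2n(n-1)\mathbb Eq^2$ is then at least $\ell_n(h')$, where
$$
\ell_1(h')=\tfrac23s^3+0.08s,\qquad \ell_n(h')=nb-\frac{h'}2Kn(n-1)\quad(n\ge2).
$$
Since $\sqrt\gamma=\sqrt c\,s>2.9$, Eq. (11) applies and gives
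$$
G(\gamma)\le\Big(\frac23c^{3/2}+\frac c{2\sqrt{12}}\Big)s^3\le0.525s^3\le\mathbb Eb_q \tag{20}
$$
for both choices of $a$.

*Step 2: no dispatch charge.* We claim that
$$
\max_{n\ge1}\ell_n(h')\ge G(\gamma)+S_{h'}(\gamma)\qquad\text{for all }h'>0. \tag{21}
$$
Put $h_1=\eta x^2s^3/K$, and $h_n=b/(nK)$ for $n\ge2$. These numbers decrease to zero, and $\ell_n(h_n)=\ell_{n+1}(h_n)$ for every $n\ge1$. For $n=1$ this uses (7). Each $\ell_n$ is affine, $\ell_1$ is constant, and $S_{h'}(\gamma)$ is convex and nonincreasing in $h'$. So it suffices to prove that $\ell_n(h_n)\ge G(\gamma)+S_{h_n}(\gamma)$ for each $n$.

Maximizing (5) over real $Q$ gives $S_{h'}(\gamma)\le\gamma^2/(2h')-\gamma/2+h'/8$. Adding (11), and using $0.28\sqrt c>0.2397$, we obtain
$$
G(\gamma)+S_{h'}(\gamma)\le\frac23c^{3/2}s^3+\frac{c^2s^4}{2h'}+\frac{h'}8-0.2397s. \tag{22}
$$

For $n=1$ we have $h_1\le\eta s$. By (8), the right side of (22) at $h_1$ is at most
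$$
\frac23s^3+\Big(\frac{c^2}{8\eta x^2}+\frac\eta8-0.2397\Big)s\le\frac23s^3+(0.1748+0.1352-0.2397)s<\ell_1 .
$$

For $n\ge2$ we have $h_n/8\le\beta s/(16x^2)\le0.0925s$, and
$$
\frac{c^2s^4}{2h_n}\le\frac{nc^2sK}{2\beta}\le n(0.18162s^3+0.1278s).
$$
Also $\frac23c^{3/2}\le0.41833$, and
$$
\ell_n(h_n)=\frac{(n+1)b}2\ge(n+1)(0.26273s^3+0.02s).
$$
Thus $\ell_n(h_n)$ exceeds the right side of (22) at $h_n$ by at least
$$
(0.0811n-0.1556)s^3-(0.1078n-0.1672)s\ge(0.8654n-1.7)s>0 .
$$
Here we used $s^2>12$ and $n\ge2$. This proves (21).

*Step 3: restoring the dispatch charge.* Let $\kappa=1-g/\gamma\in(0,1]$. Choose $n$ attaining the maximum in (21) for $h'=h/\kappa$, with the corresponding random $q$. By convexity of $G$ and (20),
$$
A=G(g)\le(1-\kappa)G(\gamma)\le(1-\kappa)\mathbb Eb_q .
$$
Consequently,
$$
\begin{aligned}
\mathbb EV_{n,q}(z)+A
&=n\mathbb Eb_q-(n-1)A-\frac h2n(n-1)\mathbb Eq^2\\
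&\ge(1-\kappa)\mathbb Eb_q+\kappa\Big(n\mathbb Eb_q-\frac{h'}2n(n-1)\mathbb Eq^2\Big)\\
&\ge G(\gamma)+\kappa S_{h/\kappa}(\gamma)\\
&=G(\gamma)+S_h(\gamma-g).
\end{aligned}
$$
This is (17). ∎

### A.7 Proof of Theorem 8

*(a)* Lemma 4 with $p=1$ shows that both suprema are at least $\sqrt2$. For $f(d)=d$, we have $G(y)=y+S_1(y)=\max_q(yq-w_q)$. With $r=\sqrt2$, Step 2 of Appendix A.5 gives
$$
G(y)\le ry+\tfrac12S_1(ry)=\tfrac12ry+\tfrac12G(ry).
$$
So the rules $\tau_q$ satisfy (12). Lemma 5 and Theorem 1 give $AC_{QP}^*\le\sqrt2\,AC^*$.

*(b) Upper bound.* Restarting at the first arrival gives
$$
G(y)=y+\int_0^\infty\mathbb E\big(y-f'(t)-R^0(t)\big)^+dt .
$$
The integrand vanishes when $f'(t)\ge y$. Otherwise, use $(1-\sum a_i)^+\le\prod(1-a_i)$ for $a_i\in[0,1]$ to bound it by
$$
y\,\mathbb E\prod_{\tau_i\le t}\Big(1-\frac{f'(t-\tau_i)}y\Big)=ye^{-f(t)/y}.
$$

Let $\psi(a)=\sup\{t:f(t)\le ay\}$, which is concave. Then
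$$
\int_0^\infty\Big[e^{-f(t)/y}-\Big(1-\frac{f(t)}{2y}\Big)^+\Big]dt
=\int_0^\infty\psi'(a)\Big[e^{-a}-\Big(1-\frac a2\Big)^+\Big]da .
$$
The last bracket has integral zero and changes sign once, from negative to positive. Since $\psi'$ is nonincreasing, the right side is at most zero. Therefore
$$
G(y)\le y+\tfrac12H,\qquad H=\int_0^\infty\big(2y-f(t)\big)^+dt .
$$
The TP with $T=\psi(2)$ has $\mu=T$ and $w=\int_0^Tf$, so $2y\mu-w=H$. Finally,
$$
y+\tfrac12H\le\tfrac14(2y)+\tfrac34\max\{2y,H\}.
$$
This is (12) with $r=2$. Lemma 5 and Theorem 1 give $AC_{\rm std}^*\le2AC^*$.

*(b) Examples.* Take $A_D=1$, $A_R=\varepsilon$, any $h>0$, and $f(d)=\Lambda(d-d_0)^+$ with $\Lambda\ge2$. Holding no stock and shipping $d_0$ time units after the first order gives
$$
AC^*\le\frac{1+\varepsilon}{1+d_0}.
$$
Every stationary policy has $AC\ge(1+w)/\mu$. Since $G(2)=2(1+d_0)$, Eq. (4) gives $w\ge2\mu-2(1+d_0)$. Hence any rule with $w\ge2(1+d_0)$ has $w\ge\mu$, and so $AC\ge1$.

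First let $d_0=1$, and regard QPs and TPs as HPs with $T=\infty$ and $q=\infty$, respectively. If $q=1$ or $T\le1+\varepsilon$, then $\mu\le1+\varepsilon$. Otherwise the first order alone gives
$$
w\ge\Lambda\,\mathbb E\big(\min\{\tau_2,1+\varepsilon\}-\tau_1-1\big)^+,
$$
which is at least $4$ for large $\Lambda$. Thus $AC_{\rm std}^*\ge1/(1+\varepsilon)$, and the ratio is at least $2/(1+\varepsilon)^2$.

Now let $d_0>0$ be arbitrary. A QP with $q=1$ has $AC\ge1$. A QP with $q\ge2$ has $w\ge\Lambda\,\mathbb E(\tau_2-\tau_1-d_0)^+$, which is at least $2(1+d_0)$ for large $\Lambda$. Hence $AC_{QP}^*/AC^*\ge(1+d_0)/(1+\varepsilon)$, which is unbounded in $d_0$. ∎
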